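\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{as}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lim}{\operatorname{Lim}}

\title{Random difference equations, cotype,\\ and regular variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary solution $X$ of $X_{n+1}=A_{n+1}X_n+B_{n+1}$ in a separable Banach space. The innovation $B$ is regularly varying with $\P[\|B\|>t]\sim ct^{-\alpha}$, and the random operator $A$ satisfies the contractivity condition of Dyszewski and Mika, $\sup_{\|\theta\|=1}\E\|A\theta\|^\alpha<1$. In finite dimension these assumptions make $X$ regularly varying. We construct counterexamples in every infinite-dimensional space.

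We then find the exact additional moment that such a space requires. Finiteness of $\sup_{\|\theta\|=1}\E[\|A\theta\|^\alpha(1+\log^+\|A\theta\|)^\delta]$ guarantees regular variation of $X$ if and only if $\delta>\gamma_*=\min\{1,\alpha(1-1/q_*)\}$, where $q_*$ is the infimum of the cotypes of the dual space. If this infimum is attained, then without any additional moment $\P[\|X\|>t]=o(t^{-\alpha}(\log t)^{\gamma_*})$, and this bound is optimal.
\end{abstract}

\section{Introduction}

\subsection{The synopsis}

A contractive recursion driven by heavy-tailed noise usually inherits the tail of the noise. The basic example is the random difference equation
\begin{equation}\label{eq:rde}
X_{n+1}=A_{n+1}X_n+B_{n+1},
\end{equation}
where $(A_n,B_n)$ are independent copies of a pair $(A,B)$ and $B$ is regularly varying with index $\alpha$. On the real line, Grincevi\v{c}ius~\cite{Gri} and Grey~\cite{Grey} obtained the stationary tail when $\E|A|^\alpha<1$ and $A$ has a moment of order greater than $\alpha$. The higher moment plays the same role as in Breiman's lemma~\cite{Bre}. Denisov and Zwart~\cite{DZ} showed that it can be dropped for several classes of tails, including the Pareto tails $ct^{-\alpha}$. At the critical value $\E|A|^\alpha=1$, a Pareto tail acquires a logarithmic factor; see Damek and Ko{\l}odziejek~\cite{DK}.

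Series with random matrix coefficients were treated by Resnick and Willekens~\cite{RW} and by Hult and Samorodnitsky~\cite{HS}, again under moments of order greater than $\alpha$. Regularly varying multipliers were studied in~\cite{DD,DMk}. In Banach spaces, Meinguet and Segers~\cite{MS} obtained the tails of series with deterministic operator coefficients.

Dyszewski and Mika~\cite{DM} recently proposed a framework for general Markov chains in a separable Banach space. Their Theorem~3.10 expresses the stationary tail as the total effect of one large innovation. For the chain~\eqref{eq:rde}, their contractivity condition reads
\begin{equation}\label{eq:contr}
\sup_{\|\theta\|=1}\E\|A\theta\|^\alpha<1,
\end{equation}
with the supremum outside the expectation. They also assume that the chain is monotone, and that the innovations have a finite moment of order $\alpha$ and satisfy a single-jump condition. The moment assumption excludes Pareto, Student and stable noise.

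We ask how far their conclusion extends to such noise. The scalar theory suggests that~\eqref{eq:contr} should be enough. It turns out to be enough exactly when the space is finite-dimensional. In all other spaces it falls short by a power of a logarithm, and this power is determined by $\alpha$ and the geometry of the dual space.

\subsection{The contributions and organization of the article}

Section~\ref{sec:pre} introduces the exponent
\[
\gamma_*=\min\{1,\alpha(1-1/q_*)\},
\]
where $q_*$ is the infimum of the cotypes of the dual space. It equals $\min\{1,\alpha/2\}$ for Hilbert space and for $C([0,1])$, and $\min\{1,\alpha/s\}$ for $L_s([0,1])$ with $1\le s\le2$.

Section~\ref{sec:op} studies the stochastically smallest random variable $\xi_A$ that dominates $\|A\theta\|$ for all unit vectors $\theta$. We estimate its moments for products of operators, and we bound them in terms of cotype.

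Section~\ref{sec:rde} contains the main results. Assume~\eqref{eq:contr}, and let $B$ be regularly varying with $\P[\|B\|>t]\sim ct^{-\alpha}$.
\begin{itemize}
\item For a given $A$, the tail formula of~\cite{DM} holds for all such $B$ if and only if $\E\xi_A^\alpha<\infty$ (Theorem~\ref{thm:pos} and Proposition~\ref{prop:nec}). It always holds in logarithmic mean.
\item In every infinite-dimensional space, a uniform bound on the moments $\E[\|A\theta\|^\alpha(1+\log^+\|A\theta\|)^\delta]$ guarantees regular variation of the stationary law if and only if $\delta>\gamma_*$ (Theorem~\ref{thm:main}). In the counterexamples $A$ has rank at most one, the supremum in~\eqref{eq:contr} is arbitrarily small, and even the norm of the solution fails to be regularly varying.
\item If the dual has cotype $q_*$, the stationary tail is $o(t^{-\alpha}(\log t)^{\gamma_*})$. In infinite dimension no better rate holds in general (Theorems~\ref{thm:pos} and~\ref{thm:ex}).
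\end{itemize}
The positive results are proved only for asymptotically Pareto tails. Counterexamples exist for every regularly varying tail. For each such tail with infinite $\alpha$th moment, they can be chosen to satisfy the conditions of~\cite{DM} on innovations, asymptotic stability, domination, ergodicity and contractivity. They are not monotone with respect to the norm.

\section{Regular variation and cotype}\label{sec:pre}

Fix $\alpha>0$ and a real separable Banach space $\V$, with unit sphere $\Sp$ and dual $\V^*$. A random vector $B$ is \emph{regularly varying} with index $\alpha$ if $\P[\|B\|>t]$ is regularly varying with index $-\alpha$ and the law of $B/\|B\|$ given $\|B\|>t$ converges weakly to the law of some $\Theta\in\Sp$.

\begin{df}
A regularly varying vector $B$ is of \emph{Pareto type} if $\P[\|B\|>t]\sim ct^{-\alpha}$ for some $c\in(0,\infty)$.
\end{df}

By~\cite[Proposition~2.1]{MS}, this is equivalent to
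\[
t^\alpha\P[B/t\in\cdot\,]\to\nu=c\int_0^\infty\P[s\Theta\in\cdot\,]\,\alpha s^{-\alpha-1}\ud s\qquad\text{in }M_0(\V).
\]
Convergence in $M_0(\V)$ means convergence of the integrals of all bounded continuous functions that vanish near the origin. By the portmanteau theorem~\cite{HL}, it suffices to check it for bounded Lipschitz functions that vanish near the origin. We call these \emph{test functions}. A \emph{Pareto variable} has tail $t^{-\alpha}$ for $t\ge1$.

A Banach space $Z$ has \emph{cotype} $q\in[2,\infty)$ if there is a constant $C_q$ such that
\[
\Big(\sum_k\|z_k\|^q\Big)^{1/q}\le C_q\,\E\Big\|\sum_k\sigma_kz_k\Big\|
\]
for all finite families $(z_k)$ in $Z$, where the $\sigma_k$ are independent symmetric signs. By convention, every space has cotype $\infty$. Let $q(Z)$ be the infimum of the cotypes of $Z$, and put
\[
\gamma(q)=\min\{1,\alpha(1-1/q)\},\qquad q_*=q(\V^*),\qquad\gamma_*=\gamma(q_*).
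\]

\begin{example}
For $1\le s\le\infty$, an infinite-dimensional $L_s$-space has cotype $\max\{2,s\}$ and no smaller cotype~\cite[Chapter~11]{DJT}. Hence $q_*=2$ if $\V$ is a Hilbert space, $c_0$, $C([0,1])$, or $L_s([0,1])$ with $2\le s<\infty$. If $\V=L_s([0,1])$ with $1\le s\le2$, then $1-1/q_*=1/s$. In all these cases $\V^*$ has cotype $q_*$.
\end{example}

We use the following theorem of Maurey and Pisier~\cite{MP}. If $Z$ is infinite-dimensional, then for every $n$ there are $z_1,\dots,z_n\in Z$ such that
\begin{equation}\label{eq:MP}
\|a\|_{q(Z)}\le\Big\|\sum_{k=1}^na_kz_k\Big\|\le2\|a\|_{q(Z)},\qquad a\in\mathbb R^n.
\end{equation}
The next lemma combines it with Mazur's classical method of selecting basic sequences.

\begin{lem}\label{lem:bio}
Let $\V$ be infinite-dimensional, let $u_0\in\Sp$, and let $I_1,I_2,\dots$ be disjoint, finite, nonempty sets of positive integers. There are $u_k\in\V$ and $u_k^*\in\V^*$, indexed by $\bigcup_jI_j$, such that $\|u_k\|\le4$, $u_k^*(u_0)=0$, $u_k^*(u_l)=\1_{\{k=l\}}$ and
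\begin{equation}\label{eq:bio}
\Big(\sum_{k\in I_j}|u_k^*(\theta)|^{\alpha/\gamma_*}\Big)^{\gamma_*}\le2^\alpha,\qquad\theta\in\Sp,\ j\ge1.
\end{equation}
\end{lem}

\begin{proof}
Suppose that the blocks before $I_j$ have been treated, and let $H$ be the span of the functionals chosen so far. Take a finite set $D\subset\Sp$ such that $\|y\|\le2\max_{x\in D}|y(x)|$ for $y\in H$. Let $Z\subset\V^*$ be the annihilator of $D$, of $u_0$ and of the vectors $u_l$ already chosen. It has finite codimension, so $q(Z)=q_*$.

Choose $u_k^*\in Z$, $k\in I_j$, as in~\eqref{eq:MP}. Let $1/p+1/q_*=1$. By duality, the upper bound in~\eqref{eq:MP} gives $\|(u_k^*(\theta))_{k\in I_j}\|_p\le2$. This implies~\eqref{eq:bio}, because $\alpha/\gamma_*=\max\{\alpha,p\}\ge p$.

For $y\in H$ and $z\in Z$ we have $\|y\|\le2\|y+z\|$, and hence $\|z\|\le3\|y+z\|$. Therefore, for $k\in I_j$, the functional
\[
y+\sum_{l\in I_j}a_lu_l^*\longmapsto a_k
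\]
has norm at most $3$ on $H'=H\oplus\operatorname{span}\{u_l^*:l\in I_j\}$. The dual of the finite-dimensional space $H'$ is isometrically the quotient of $\V$ by the common kernel of the elements of $H'$. So this functional is the evaluation at some $u_k\in\V$ with $\|u_k\|\le4$.
\end{proof}

\section{Random operators}\label{sec:op}

A \emph{random operator} is a map $A$ from the probability space to the bounded linear operators on $\V$ such that $Ax$ is measurable for every $x$. By separability, $\|A\|$ is measurable and $Ax$ is jointly measurable. We write
\[
m(A)=\sup_{\theta\in\Sp}\E\|A\theta\|^\alpha .
\]
For independent copies $A_1,A_2,\dots$ of $A$, let $\Pi_j=A_1\cdots A_j$, with $\Pi_0$ the identity. Conditioning gives $m(\Pi_j)\le m(A)^j$.

\subsection{The envelope}

The function
\[
G_A(t)=\sup_{\theta\in\Sp}\P[\|A\theta\|>t]
\]
is non-increasing, right-continuous and at most $\P[\|A\|>t]$. It is therefore the tail of a random variable $\xi_A\ge0$, which we call the \emph{envelope} of $A$. Clearly $m(A)\le\E\xi_A^\alpha\le\E\|A\|^\alpha$. Moreover, $\E\xi_A^\alpha$ is finite if and only if $\sum_{k\ge1}2^{k\alpha}G_A(2^k)$ is.

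Let $Y$ be a random vector independent of $A$, with $\P[\|Y\|>s]\le bs^{-\alpha}$ for all $s>0$. Take $\xi_A$ independent of $Y$. Given $Y$, the variable $\|AY\|$ is stochastically dominated by $\xi_A\|Y\|$. Conditioning then on $\xi_A$, we obtain, for $t,\eta>0$,
\begin{align}
t^\alpha\P[\|AY\|>t]&\le\E\min\{b\xi_A^\alpha,t^\alpha\},\label{eq:env1}\\
t^\alpha\P[\|AY\|>t,\ \|Y\|\le\eta t]&\le b\,\E[\xi_A^\alpha;\ \xi_A>1/\eta].\label{eq:env2}
\end{align}

The moment $\E\xi_A^\alpha$ may be large even when $m(A)<1$. For long products, only its finiteness matters.

\begin{lem}\label{lem:prod}
If $m(A)<1$ and $\E\xi_A^\alpha<\infty$, then $\E\xi_{\Pi_j}^\alpha\le C\rho_1^{\,j}$ for some $C<\infty$, some $\rho_1<1$ and all $j\ge0$.
\end{lem}

\begin{proof}
Fix $\rho_0\in(m(A),1)$ and an integer $L$ such that
\[
\rho_1:=\rho_0+\sum_{k\ge L}2^{(k+1)\alpha}G_A(2^k)<1.
\]
As $\beta\to\alpha$, we have $x^\beta\to x^\alpha$ uniformly on $[0,2^L]$. Hence there is $\eta\in(0,\alpha)$ such that
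\[
\sup_{\theta\in\Sp}\E\big[\|A\theta\|^\beta;\ \|A\theta\|\le2^L\big]\le\rho_0,\qquad\beta=\alpha\pm\eta.
\]
Let $Z_0=\theta\in\Sp$ and $Z_i=A_iZ_{i-1}$, so that $Z_j$ has the law of $\Pi_j\theta$. Put $Q_i=\|Z_i\|/\|Z_{i-1}\|$, with $0/0=0$.

For a set $I\subset\{1,\dots,j\}$ and integers $k_i\ge L$, $i\in I$, let $D$ be the event that $Q_i\in(2^{k_i},2^{k_i+1}]$ for $i\in I$ and $Q_i\le2^L$ for the other $i\le j$. These events partition the probability space. On $D$ we have $\|Z_j\|\le a\prod_{i\notin I}Q_i$, where $a=\prod_{i\in I}2^{k_i+1}$. Markov's inequality and successive conditioning give
\[
\P[D,\ \|Z_j\|>t]\le\min_{\beta=\alpha\pm\eta}(a/t)^\beta\;\rho_0^{\,j-|I|}\prod_{i\in I}G_A(2^{k_i}).
\]
The right-hand side does not depend on $\theta$, so its sum over $I$ and $(k_i)$ bounds $G_{\Pi_j}(t)$. The integral of the minimum against $\alpha t^{\alpha-1}\ud t$ equals $2\alpha a^\alpha/\eta$. Summing, we obtain $\E\xi_{\Pi_j}^\alpha\le(2\alpha/\eta)\rho_1^{\,j}$.
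\end{proof}

\subsection{A maximal inequality}

The following inequality belongs to the factorization theory of Nikishin~\cite{Nik}, Maurey~\cite{Mau} and Pisier~\cite{Pis}. The change of density and the extrapolation to $\alpha<1$ in its proof are ideas from that theory. We give a full proof of the version that we need.

\begin{lem}\label{lem:max}
Suppose that $\V^*$ has cotype $q\in[2,\infty]$, and let $\gamma=\gamma(q)$. There is $C=C(\alpha,q,\V)$ such that, for every random operator $A$ and all $x_1,\dots,x_n\in\V$,
\[
\E\max_{k\le n}\|Ax_k\|^\alpha\le C\,m(A)\Big(\sum_{k=1}^n\|x_k\|^{\alpha/\gamma}\Big)^\gamma.
\]
\end{lem}

\begin{proof}
Let $1/p+1/q=1$ and $S=\max_k\|Ax_k\|$. If $\alpha\ge p$, then $\gamma=1$ and we bound the maximum by the sum.

Suppose that $\alpha<p=1$. Given $A$, independent symmetric signs satisfy $\|A\sum_k\sigma_kx_k\|\ge S$ with probability at least $1/2$, as one sees by flipping the sign of the largest term. Hence $\E S^\alpha\le2m(A)(\sum_k\|x_k\|)^\alpha$.

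It remains to treat $p>\max\{1,\alpha\}$, where $\alpha/\gamma=p$. By scaling, assume that $m(A)\le1$ and $\sum_k\|x_k\|^p\le1$. By monotone convergence, assume also that $\|A\|\le M$ for a constant $M$. Our bounds will not depend on $M$.

\medskip\noindent
\emph{First moments.} We claim that every random operator $U$ with bounded norm satisfies
\begin{equation}\label{eq:first}
\E\max_k\|Ux_k\|\le2C_q\sup_{\theta\in\Sp}\E\|U\theta\|.
\end{equation}
Partition the probability space into events $D_k$ such that, on $D_k$, the maximum is attained at $k$. Using a countable norming set, choose a countably valued random functional $y$ of norm one with $y(Ux_k)\ge\|Ux_k\|/2$ on $D_k$. Define $z_k\in\V^*$ by $z_k(x)=\E[y(Ux);D_k]$. For every choice of signs, $\|\sum_k\sigma_kz_k\|\le\sup_\theta\E\|U\theta\|$. The left-hand side of~\eqref{eq:first} is at most
\[
2\sum_kz_k(x_k)\le2\Big(\sum_k\|z_k\|^q\Big)^{1/q},
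\]
so the claim follows from the cotype inequality.

\medskip\noindent
\emph{The case $\alpha\ge1$.} Apply~\eqref{eq:first} to $U=S^{\alpha-1}A$. H\"older's inequality gives $\E S^\alpha\le2C_q(\E S^\alpha)^{1-1/\alpha}$, that is, $\E S^\alpha\le(2C_q)^\alpha$.

\medskip\noindent
\emph{The case $\alpha<1$.} Let $\kappa\le M^\alpha$ be the supremum of $\E S^\alpha$ over all finite families with $\sum_k\|x_k\|^p\le1$. Fix $\eta\in(0,M)$ and a family for which $\E S^\alpha\ge(1-(\eta/M)^p)\kappa$.

Let $\theta\in\Sp$, $W=\|A\theta\|$ and $0<\lambda\le M/\eta$. Adding the vector $2\theta/\lambda$ to the family shows that
\[
\E\max\{S,2W/\lambda\}^\alpha\le\kappa\big(1+(2/\lambda)^p\big)^{\alpha/p}\le\kappa(1+4\lambda^{-p}).
\]
Subtracting $\E S^\alpha$, we get $\E((2W/\lambda)^\alpha-S^\alpha)_+\le5\kappa\lambda^{-p}$. With $S_\eta=\max\{S,\eta\}$, it follows that
\[
\E[W^\alpha;\ W>\lambda S_\eta]\le\frac{5\kappa}{2^\alpha-1}\,\lambda^{\alpha-p}.
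\]
This also holds for $\lambda>M/\eta$, since the event is then empty. For every $\Lambda>0$ we therefore have
\[
\E[WS_\eta^{\alpha-1}]=\int_0^\infty(1-\alpha)\lambda^{-\alpha}\,\E[W^\alpha;\ W>\lambda S_\eta]\,\ud\lambda\le\Lambda^{1-\alpha}+C'\kappa\Lambda^{1-p},
\]
where $C'=C'(\alpha,p)$ and we used $\E W^\alpha\le1$ for $\lambda\le\Lambda$.

Now apply~\eqref{eq:first} to $U=S_\eta^{\alpha-1}A$. Its left-hand side is $\E[SS_\eta^{\alpha-1}]\ge\E S^\alpha-\eta^\alpha$. Letting $\eta\to0$, we obtain
\[
\kappa\le2C_q\big(\Lambda^{1-\alpha}+C'\kappa\Lambda^{1-p}\big).
\]
Since $p>1$, we can choose $\Lambda$ so that $2C_qC'\Lambda^{1-p}=1/2$. Then $\kappa\le4C_q\Lambda^{1-\alpha}$.
\end{proof}

A \emph{weight} is a non-decreasing function $h\colon[0,\infty)\to[1,\infty)$ such that $h(2u)\le C_hh(u)$ for some constant $C_h$. The main example is $h(u)=(1+u)^\delta$ with $\delta\ge0$. Put
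\[
m_h(A)=\sup_{\theta\in\Sp}\E\big[\|A\theta\|^\alpha h(\log^+\|A\theta\|)\big]\ge m(A).
\]

\begin{prop}\label{prop:env}
Suppose that $\V^*$ has cotype $q\in[2,\infty]$, let $\gamma=\gamma(q)$, and let $h$ be a weight. There is $C=C(\alpha,q,\V,h)$ such that, for every random operator $A$ and every $n$,
\[
\sum_{k=1}^n2^{k\alpha}G_A(2^k)\le C\,m_h(A)\Big(\sum_{k=1}^nh(k)^{-1/\gamma}\Big)^\gamma .
\]
In particular, if $m_h(A)<\infty$ and $\sum_kh(k)^{-1/\gamma}<\infty$, then $\E\xi_A^\alpha<\infty$.
\end{prop}

\begin{proof}
Choose $\theta_k\in\Sp$ with $\P[\|A\theta_k\|>2^k]\ge G_A(2^k)/2$. Let $N$ be the largest $k\in\{1,\dots,n\}$ with $\|A\theta_k\|>2^k$, and let $N=0$ if there is none. Put
\[
A'=h(N)^{1/\alpha}\1_{\{N\ge1\}}A,\qquad x_k=h(k)^{-1/\alpha}\theta_k .
\]
Summing a geometric series gives
\[
(1-2^{-\alpha})\sum_{k=1}^n2^{k\alpha}\1_{\{\|A\theta_k\|>2^k\}}\le2^{N\alpha}\1_{\{N\ge1\}}\le\max_{k\le n}\|A'x_k\|^\alpha .
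\]
By Lemma~\ref{lem:max}, it remains to show that $m(A')\le Cm_h(A)$. If $\|A\theta\|>2^{N/2}$, then $N\le4\log^+\|A\theta\|$. Also, $\P[N=k]\le m(A)2^{-k\alpha}$ for $k\ge1$. Hence, for $\theta\in\Sp$,
\[
\E\|A'\theta\|^\alpha\le C_h^2\,m_h(A)+m(A)\sum_{k\ge1}h(k)2^{-k\alpha/2}.
\]
The series converges because $h$ grows at most polynomially.
\end{proof}

For an arbitrary family of random variables, domination by one variable with a finite $\alpha$th moment follows from uniform moments with slightly more than one extra logarithm; see Rosalsky and Th\`anh~\cite{RT}. This corresponds to $\gamma=1$. The improvement for $\gamma<1$ comes from the linearity of $\theta\mapsto A\theta$.

Taking $h=1$ in Proposition~\ref{prop:env} shows that $\E\min\{\xi_A^\alpha,u\}\le C\log^\gamma(e+u)$ for all $u>0$ whenever $m(A)\le1$. By scaling and~\eqref{eq:env1}, if $m(A)\le d$ and $Y$ is as in~\eqref{eq:env1}, then
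\begin{equation}\label{eq:env3}
t^\alpha\P[\|AY\|>t]\le C\,bd\,\log^\gamma\Big(e+\frac{t^\alpha}{bd}\Big),\qquad t>0.
\end{equation}

\section{Random difference equations}\label{sec:rde}

\subsection{A general setting}\label{sub:set}

We return to~\eqref{eq:rde}. Unless stated otherwise, $A$ and $B$ may be dependent.

\begin{as}\label{as:main}
The random operator $A$ satisfies $m(A)\le\rho$ for some $\rho\in(0,1)$, and $B$ is of Pareto type.
\end{as}

For $0<\beta<\min\{1,\alpha\}$ we have $\E\|\Pi_jB_{j+1}\|^\beta\le\rho^{j\beta/\alpha}\E\|B\|^\beta$. So the series
\[
X=\sum_{j\ge0}\Pi_jB_{j+1}
\]
converges absolutely almost surely. Since $\Pi_jx\to0$ in probability for every $x$, the law of $X$ is the unique stationary distribution. These facts hold for any regularly varying $B$ of index $\alpha$.

Under Assumption~\ref{as:main}, the chain satisfies conditions (i)--(iii) of~\cite[Assumption~3.1]{DM}, with reference point $x_0=0$:
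\begin{itemize}
\item \emph{Innovations.} Since $\P[\|Ax\|>t]=o(t^{-\alpha})$, the vector $Ax+B$ has the same limit measure $\nu$ as $B$.
\item \emph{Asymptotic stability.} The difference between $(A(tx)+B)/t$ and $Ax$ is $B/t$, and $Ax$ is bounded in probability, uniformly over bounded sets of $x$.
\item \emph{Multiplicative domination.} For $\|x\|\ge1$ and $t>0$,
\[
\P[\|Ax+B\|>t]\le C\min\{1,(\|x\|/t)^\alpha\}\le C'\,\P[\|B\|>t/\|x\|].
\]
\end{itemize}
The drift condition of~\cite[Assumption~3.6]{DM} holds with $V(x)=\|x\|^\beta$. The minorization condition there holds if $A$ and $B$ are independent and $\P[A=0]>0$.\footnote{Theorem~3.10 of~\cite{DM} also asks that $V(x)\ge C_Vt$ for $\|x\|\ge a_t$, where $t\P[\|X_1^{x_0}\|>a_t]\to1$. We leave this requirement aside. As stated, it forces $\E V(X_1^{x_0})=\infty$, which is incompatible with the drift condition.}

Written on the whole space and without normalization, the formula of~\cite[Theorem~3.10]{DM} becomes
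\begin{equation}\label{eq:formula}
t^\alpha\P[X/t\in\cdot\,]\to\mu=\sum_{j\ge0}\int\P[\Pi_jy\in\cdot\,]\,\nu(\ud y)\qquad\text{in }M_0(\V).
\end{equation}
The measure $\mu$ is homogeneous, and the mass it gives to $\{\|x\|>1\}$ is $c\sum_j\E\|\Pi_j\Theta\|^\alpha\in[c,c/(1-\rho)]$, with $\Theta$ independent of the $A_i$. So the right-hand side of~\eqref{eq:formula} always makes sense.

The next example explains why we restrict attention to affine chains. For nonlinear chains with Pareto noise, the formula fails already on the line, even under monotonicity.

\begin{example}
Let $X_{n+1}=g(\zeta_{n+1}|X_n|)+B_{n+1}$, where all $\zeta_n$ and $B_n$ are independent Pareto variables. Let $g$ be continuous and increasing, with $0\le g(y)\le y$ and $g(y)\sim y(\log y)^{-1/(2\alpha)}$. The three conditions above hold, with limiting kernel concentrated at $0$, and the chain is monotone in $|x|$. It is Feller and satisfies the drift condition, so it has a stationary law.

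The formula of~\cite{DM} would give the tail $t^{-\alpha}$. However, every stationary law dominates the law of $g(\zeta_2B_1)$. Since $\P[\zeta_2B_1>y]=y^{-\alpha}(1+\alpha\log y)$ for $y\ge1$, the stationary tail is at least $(\alpha+o(1))t^{-\alpha}\sqrt{\log t}$.
\end{example}

\subsection{Regular variation of the stationary distribution}

For a locally bounded measurable function $\varphi\ge0$ on $[1,\infty)$, let $\Lim\varphi$ denote either of
\[
\limsup_{t\to\infty}\varphi(t)\qquad\text{and}\qquad\limsup_{T\to\infty}\frac1{\log T}\int_1^T\varphi(t)\,\frac{\ud t}t .
\]
Both functionals are monotone and sublinear, and the second is bounded by the first. For a test function $f$, put
\[
\Delta_f(t)=\Big|t^\alpha\E f(X/t)-\int f\,\ud\mu\Big|.
\]

\begin{lem}\label{lem:red}
Let Assumption~\ref{as:main} hold, and fix one of the two meanings of $\Lim$. Suppose that, for all $\eps>0$ and $j\ge0$,
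\begin{gather}
\lim_{\eta\to0}\Lim t^\alpha\P\big[\|\Pi_jB_{j+1}\|>\eps t,\ \|B_{j+1}\|\le\eta t\big]=0,\label{eq:c1}\\
\lim_{n\to\infty}\Lim t^\alpha\P\Big[\sum_{i\ge n}\|\Pi_iB_{i+1}\|>\eps t\Big]=0.\label{eq:c2}
\end{gather}
Then $\Lim\Delta_f=0$ for every test function $f$.
\end{lem}

\begin{proof}
Let $X'=\sum_{j<n}\Pi_jB_{j+1}\1_{\{\|B_{j+1}\|>\eta t\}}$. The probability that two of the indicators equal one is $O(t^{-2\alpha})$. If $g$ is a test function, then $y\mapsto\E g(\Pi_jy)$ is bounded and continuous. Since $\Pi_j$ is independent of $B_{j+1}$ and $\nu(\eta\Sp)=0$, we obtain
\[
t^\alpha\E g(X'/t)\to\mu_{n,\eta}(g):=\sum_{j<n}\int_{\|y\|>\eta}\E g(\Pi_jy)\,\nu(\ud y).
\]
We may assume that $|f|\le1$, that $f$ is $1$-Lipschitz, and that $f(x)=0$ for $\|x\|\le2a$, where $a>0$. Choose a test function $g\ge\1_{\{\|x\|>a\}}$. For $\eps<a$,
\[
|f(X/t)-f(X'/t)|\le\eps g(X'/t)+2\cdot\1_{\{\|X-X'\|>\eps t\}}.
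\]
Consequently,
\[
\Lim\Delta_f\le\Big|\mu_{n,\eta}(f)-\int f\,\ud\mu\Big|+\eps\int g\,\ud\mu+2\Lim t^\alpha\P[\|X-X'\|>\eps t].
\]
Let $\eta\to0$ and then $n\to\infty$. The first term vanishes by dominated convergence. The last vanishes by~\eqref{eq:c1}, used with $\eps/(2n)$, and~\eqref{eq:c2}, used with $\eps/2$. Finally let $\eps\to0$.
\end{proof}

\begin{thm}\label{thm:pos}
Let Assumption~\ref{as:main} hold.
\begin{itemize}
\item[(a)] If $\E\xi_A^\alpha<\infty$, then~\eqref{eq:formula} holds.
\item[(b)] For every test function $f$, we have $(\log T)^{-1}\int_1^T\Delta_f(t)\,t^{-1}\ud t\to0$ as $T\to\infty$.
\item[(c)] If $\V^*$ has cotype $q\in[2,\infty]$, then $\P[\|X\|>t]=o\big(t^{-\alpha}(\log t)^{\gamma(q)}\big)$.
\end{itemize}
\end{thm}

\begin{proof}
Fix $b$ such that $\P[\|B\|>s]\le bs^{-\alpha}$ for all $s>0$. In this proof, $B$ denotes a copy of the innovation that is independent of all $\Pi_j$. The numbers $s_j=1/((j+1)(j+2))$, $j\ge0$, add up to one. Hence
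\begin{equation}\label{eq:union}
\P\Big[\sum_{j\ge n}\|\Pi_jB_{j+1}\|>\eps t\Big]\le\sum_{j\ge n}\P[\|U_jB\|>t],\qquad U_j=\frac{\Pi_j}{\eps s_j}.
\end{equation}
We have $m(U_j)\le d_j:=\rho^j(\eps s_j)^{-\alpha}$, and $\sum_jd_j\log(e+1/d_j)<\infty$.

\medskip\noindent
(a) We use Lemma~\ref{lem:red} with the ordinary upper limit. By Lemma~\ref{lem:prod}, each $\E\xi_{\Pi_j}^\alpha$ is finite, so~\eqref{eq:c1} follows from~\eqref{eq:env2}. By~\eqref{eq:env1}, the sum in~\eqref{eq:union} is at most $Cbt^{-\alpha}\sum_{j\ge n}\rho_1^{\,j}(\eps s_j)^{-\alpha}$. This gives~\eqref{eq:c2}.

\medskip\noindent
(b) We use Lemma~\ref{lem:red} with the logarithmic mean. By Jensen's inequality, applied conditionally on $B$,
\begin{align*}
\int_0^T\alpha t^{\alpha-1}\P[\|U_jB\|>t]\,\ud t&=\E\min\{\|U_jB\|^\alpha,T^\alpha\}\le\E\min\{d_j\|B\|^\alpha,T^\alpha\}\\
&\le bd_j\Big(1+\log^+\frac{T^\alpha}{bd_j}\Big).
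\end{align*}
So the logarithmic mean in~\eqref{eq:c2} is at most $b\sum_{j\ge n}d_j$, which tends to zero.

To prove~\eqref{eq:c1}, let $\eta\le1$ and put
\[
\omega_\eta(\theta)=\E\big(2\|\Pi_j\theta\|^\alpha-(\eps/\eta)^\alpha\big)_+\ \ge\ \E\big[\|\Pi_j\theta\|^\alpha;\ \|\Pi_j\theta\|>\eps/\eta\big].
\]
This function is bounded by $2$ on $\Sp$, and it decreases pointwise to zero as $\eta\to0$. It is continuous, because $\E\|\Pi_j\theta-\Pi_j\theta'\|^\alpha\le\|\theta-\theta'\|^\alpha$.

For $t\le T$, the event in~\eqref{eq:c1} implies that $\|B\|\le T$, that $\|\Pi_jB\|>(\eps/\eta)\|B\|$, and that $t<\|\Pi_jB\|/\eps$. Therefore
\begin{align*}
\int_1^T\alpha t^{\alpha-1}\P[\|\Pi_jB\|>\eps t,\ &\|B\|\le\eta t]\,\ud t
\le\eps^{-\alpha}\E\big[\|B\|^\alpha\omega_\eta(B/\|B\|);\ 0<\|B\|\le T\big]\\
&\le\eps^{-\alpha}\int_0^T\alpha s^{\alpha-1}\E\big[\omega_\eta(B/\|B\|);\ \|B\|>s\big]\ud s\\
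&=\eps^{-\alpha}\big(\alpha c\,\E\omega_\eta(\Theta)+o(1)\big)\log T .
\end{align*}
Since $\E\omega_\eta(\Theta)\to0$ as $\eta\to0$, condition~\eqref{eq:c1} follows.

\medskip\noindent
(c) Write $\gamma=\gamma(q)$, and use~\eqref{eq:union} with $n=0$ and $\eps=1$. By~\eqref{eq:env3}, for $t\ge e$,
\[
\frac{t^\alpha\P[\|U_jB\|>t]}{(\log t)^\gamma}\le Cd_j\log(e+1/d_j).
\]
The right-hand side is summable, so it suffices to show that the left-hand side tends to zero for each $j$.

Fix $\eta>0$ and a finite set $D\subset\Sp$ with $\P[\operatorname{dist}(\Theta,D)\ge\eta]\le\eta^\alpha$. Write $B=B'+B''$, where $B'$ is $\|B\|$ times a point of $D$ nearest to $B/\|B\|$. By the portmanteau theorem,
\[
\limsup_{s\to\infty}s^\alpha\P[\|B''\|>s]\le c(1+2^\alpha)\eta^\alpha.
\]
Hence, for $s_0$ large, the vector $Y=B''\1_{\{\|B''\|>s_0\}}$ satisfies $\P[\|Y\|>s]\le c(2+2^\alpha)\eta^\alpha s^{-\alpha}$ for all $s>0$.

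The vector $U_j(B''-Y)$ has a finite $\alpha$th moment. Also, $\|U_jB'\|\le\|B\|\max_{\theta\in D}\|U_j\theta\|$, where the maximum is independent of $B$ and has a finite $\alpha$th moment. Both vectors therefore have tails $O(t^{-\alpha})$. Applying~\eqref{eq:env3} to $U_jY$, we obtain
\[
\limsup_{t\to\infty}\frac{t^\alpha\P[\|U_jB\|>t]}{(\log t)^\gamma}\le Cd_j\eta^\alpha,
\]
with $C$ independent of $\eta$. Let $\eta\to0$.
\end{proof}

\begin{example}
If $\V$ has a finite basis $(e_i)$, then $\|A\|\le C\max_i\|Ae_i\|$. Hence $\E\xi_A^\alpha<\infty$, and Assumption~\ref{as:main} alone implies~\eqref{eq:formula}.
\end{example}

\begin{example}\label{ex:mono}
Suppose that the chain is monotone in the sense of~\cite[Assumption~3.8]{DM}, with $K=\{\|x\|>1\}$. Then the law of $\|Ax+B\|$ depends only on $\|x\|$. Taking $x=t\theta$ and letting $t\to\infty$, we see that the law of $\|A\theta\|$ is the same for all $\theta\in\Sp$. Thus $\E\xi_A^\alpha=m(A)$. So, for affine chains that are monotone with respect to the norm, the conclusion of~\cite{DM} does extend to noise of Pareto type, in every space.
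\end{example}

\subsection{The counterexamples}

We first describe the idea. An innovation of size $2^{-k}t$ is about $2^{k\alpha}$ times more likely than one of size $t$. If it points in a direction that $A$ stretches by $2^k$ with probability $G_A(2^k)$, it contributes about $2^{k\alpha}G_A(2^k)t^{-\alpha}$ to the tail at $t$. Contractivity bounds the sum of these contributions when the direction is the same for all $k$. Regular variation forces the direction of $B$ to converge in law, but it leaves room for a vanishing perturbation that depends on $k$.

We now construct such an innovation. Let $R\ge0$ have a tail $\overline F$ that is regularly varying with index $-\alpha$, and let $\sigma$ be an independent symmetric sign. Take disjoint, finite, nonempty sets $I_j$ of positive integers, a vector $u_0\in\Sp$, and vectors $u_k$, $k\in\bigcup_jI_j$, of norm at most $4$. Take also numbers $T_j$ with
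\begin{equation}\label{eq:T}
T_0=1,\qquad T_j\ge j\,2^{\max I_j}\,T_{j-1}.
\end{equation}
For $k\in I_j$, put $W_k=(jT_j2^{-k},\,2jT_j2^{-k}]$. These intervals lie in $(j^2T_{j-1},jT_j]$, so all the $W_k$ are disjoint. Define
\begin{equation}\label{eq:B}
v(r)=\sum_{j\ge1}\sum_{k\in I_j}\1_{W_k}(r)\,T_j2^{-k}u_k,\qquad B=Ru_0+\sigma v(R).
\end{equation}
On the intervals of block $j$ we have $\|v(r)\|\le4r/j$. Thus $\|v(r)\|/r$ is bounded and tends to zero. It follows that $B$ is regularly varying, with $\Theta=u_0$ and $\P[\|B\|>t]\sim\overline F(t)$.

For a fixed block $I_j$, regular variation of $\overline F$ shows that
\begin{equation}\label{eq:W}
\P[R\in W_k]\ge c_\alpha\,j^{-\alpha}2^{k\alpha}\,\overline F(T_j),\qquad k\in I_j,\qquad c_\alpha=\tfrac12(1-2^{-\alpha}),
\end{equation}
as soon as $T_j$ is large enough. If $R$ is Pareto, then~\eqref{eq:T} already implies~\eqref{eq:W}. We write $(R_n,\sigma_n)$ for the variables that define $B_n$.

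This construction gives the converse of Theorem~\ref{thm:pos}(a).

\begin{prop}\label{prop:nec}
Suppose that $m(A)<1$ and $\E\xi_A^\alpha=\infty$. Then there is a vector $B$ of Pareto type, independent of $A$, such that $\limsup_{t\to\infty}t^\alpha\P[\|X\|>t]=\infty$.
\end{prop}

\begin{proof}
Choose the blocks so that $\sum_{k\in I_j}2^{k\alpha}G_A(2^k)\ge j^{\alpha+1}$. Choose $u_k\in\Sp$ with $\P[\|Au_k\|>2^k]\ge G_A(2^k)/2$. Define $B$ by~\eqref{eq:B}, with $R$ Pareto. By~\eqref{eq:W},
\[
\P[\|A_1v(R_2)\|>T_j]\ge\sum_{k\in I_j}\P[R\in W_k]\,\P[\|Au_k\|>2^k]\ge\tfrac12c_\alpha\,j\,T_j^{-\alpha}.
\]
Flipping $\sigma_2$ preserves the law of $X$ and changes $X$ by $\pm2A_1v(R_2)$. Hence the left-hand side is at most $2\P[\|X\|>T_j]$.
\end{proof}

We next construct the operator. The three parts of the following theorem refer to three choices of the parameters.

\begin{thm}\label{thm:ex}
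Let $\V$ be infinite-dimensional and let $\rho\in(0,1)$. Let $R\ge0$ have a tail $\overline F$ that is regularly varying with index $-\alpha$. There are independent $A$ and $B$ with the following properties. The operator $A$ takes countably many values, all of rank at most one, and satisfies $\P[A=0]>0$ and $m(A)\le\rho$. The vector $B$ is regularly varying, with $\P[\|B\|>t]\sim\overline F(t)$. Moreover,
\begin{equation}\label{eq:spike}
\limsup_{t\to\infty}\frac{\P[\|X\|>t]}{\P[\|X\|>4t]}=\infty,
\end{equation}
so $\|X\|$ is not regularly varying with any index. In addition, any one of the following can be arranged.
\begin{itemize}
\item[(a)] If $h$ is a weight with $\sum_kh(k)^{-1/\gamma_*}=\infty$, then $m_h(A)<\infty$.
\item[(b)] If $\E R^\alpha=\infty$, then $\P[\|A\|>t]=o(\overline F(t))$.
\item[(c)] If $R$ is Pareto and $\phi$ is a positive function that tends to zero at infinity, then
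\[
\limsup_{t\to\infty}\frac{\P[\|X\|>t]}{\phi(t)\,t^{-\alpha}(\log t)^{\gamma_*}}=\infty.
\]
\end{itemize}
\end{thm}

\begin{proof}
Write $\gamma=\gamma_*$. Let $h$ be a weight and let $(w_k)$ satisfy
\[
0<w_k\le h(k)^{-1/\gamma},\qquad\sum_kw_k=\infty.
\]
The choice $h=1$, $w_k=1$ is always available. Choose blocks $I_j$ such that the sums $S_j=\sum_{k\in I_j}w_k$ satisfy $S_j^\gamma\ge4^j$. Take $u_k$ and $u_k^*$ from Lemma~\ref{lem:bio}, and take $T_j$ satisfying~\eqref{eq:T} and~\eqref{eq:W}. Define $B$ by~\eqref{eq:B}.

\medskip\noindent
\emph{The operator.} For a small $\tau>0$, put
\[
f_k=\tau2^{-j}w_kS_j^{\gamma-1},\qquad k\in I_j.
\]
Since $h(k)\le w_k^{-\gamma}$, we have
\begin{equation}\label{eq:f}
f_kh(k)\le\tau2^{-j}(w_k/S_j)^{1-\gamma}\le\tau,\qquad\sum_{k\in I_j}f_k=\tau2^{-j}S_j^\gamma .
\end{equation}
Fix $\tau$ so that $\tau<2^\alpha-1$ and $2^\alpha\tau\le\rho$. Then $\sum_kf_k2^{-k\alpha}<1$. Let $N$ be independent of $(R,\sigma)$, with $\P[N=k]=f_k2^{-k\alpha}$ for $k\in\bigcup_jI_j$ and with the remaining mass at $0$. Set
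\[
Ax=2^Nu_N^*(x)\,u_0\quad\text{if }N\ge1,\qquad A=0\quad\text{if }N=0.
\]
By~\eqref{eq:f}, H\"older's inequality and~\eqref{eq:bio}, for $\theta\in\Sp$,
\begin{align*}
\E\big[\|A\theta\|^\alpha h(N)\big]&\le\sum_j\tau2^{-j}\sum_{k\in I_j}(w_k/S_j)^{1-\gamma}|u_k^*(\theta)|^\alpha\\
&\le\sum_j\tau2^{-j}\Big(\sum_{k\in I_j}|u_k^*(\theta)|^{\alpha/\gamma}\Big)^\gamma\le2^\alpha\tau .
\end{align*}
Thus $m(A)\le\rho$. By~\eqref{eq:bio} we also have $\|A\|\le2^{N+1}$, so that $\log^+\|A\theta\|\le2N$. Hence $m_h(A)\le C_h\rho$.

\medskip\noindent
\emph{The stationary law.} All $u_k^*$ vanish at $u_0$, so $A_1A_2=0$ and $X=B_1+A_1B_2$. By biorthogonality,
\[
X=B_1+\sigma_2Yu_0,\qquad Y=\sum_jT_j\sum_{k\in I_j}\1_{\{N_1=k,\ R_2\in W_k\}},
\]
where $N_1$ is the index that defines $A_1$. At least one of the two values of $\sigma_2$ gives $\|X\|\ge Y$. So~\eqref{eq:W} and~\eqref{eq:f} yield
\begin{equation}\label{eq:low}
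\P[\|X\|>T_j/2]\ge\tfrac12\P[Y=T_j]\ge\tfrac12c_\alpha\tau\,2^{-j}j^{-\alpha}S_j^\gamma\,\overline F(T_j).
\end{equation}
On the other hand, $Y>T_j$ forces $R_2$ to lie in an interval of a later block, and hence $R_2>T_j$. Therefore
\[
\P[\|X\|>2T_j]\le\P[\|B\|>T_j]+\P[R>T_j]=(2+o(1))\overline F(T_j).
\]
Since $S_j^\gamma\ge4^j$, these two bounds prove~\eqref{eq:spike}.

\medskip\noindent
\emph{The parameters.} For (a), take $w_k=h(k)^{-1/\gamma}$.

For (b), take $h=1$ and $w_k=\min\{1,2^{k\alpha}\overline F(2^k)\}$. The series $\sum_kw_k$ diverges because $\E R^\alpha=\infty$. For $k\in I_j$ we have $\P[N=k]\le\tau2^{-j}\overline F(2^k)$, so $\P[N=k]=o(\overline F(2^k))$. Since $\overline F(2^{k+1})/\overline F(2^k)\to2^{-\alpha}<1$, summation gives $\P[\|A\|>t]\le\P[2^{N+1}>t]=o(\overline F(t))$.

For (c), take $h=1$, $w_k=1$, $I_j=\{n_j+1,\dots,2n_j\}$ and $T_j=2^{3n_j}$. Let $n_j$ grow so fast that the blocks are disjoint, $n_j^\gamma\ge4^j$, condition~\eqref{eq:T} holds, and $\phi(T_j/2)\le4^{-j}$. Now $S_j=n_j\ge\frac13\log T_j$. By~\eqref{eq:low}, the ratio in (c) at $t=T_j/2$ is at least a constant multiple of $2^jj^{-\alpha}$.
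\end{proof}

In case (b), the conditions of~\cite{DM} listed in Section~\ref{sub:set} hold even if $B$ is not of Pareto type. Indeed, the tail of $Ax$ is negligible with respect to that of $B$, and for $\|x\|\ge1$,
\[
\P[\|Ax+B\|>t]\le\P\big[\|A\|+\|B\|>t/\|x\|\big]\le C\,\P\big[\|B\|>t/\|x\|\big].
\]
The other verifications are unchanged. So in infinite dimension, for every regularly varying tail with infinite $\alpha$th moment, those conditions together with contractivity fail to imply regular variation. These chains are not monotone with respect to the norm: since $Au_0=0$, the argument of Example~\ref{ex:mono} would force $A=0$.

\subsection{The critical exponent}

Combining the preceding results gives our main theorem.

\begin{thm}\label{thm:main}
Let $\V$ be an infinite-dimensional separable Banach space, and let $h(u)=(1+u)^\delta$ with $\delta\ge0$. The following statements are equivalent:
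\begin{itemize}
\item[(i)] The convergence~\eqref{eq:formula} holds for every pair $(A,B)$ that satisfies Assumption~\ref{as:main} and $m_h(A)<\infty$.
\item[(ii)] The norm $\|X\|$ is regularly varying for every such pair in which $A$ and $B$ are independent.
\item[(iii)] $\delta>\gamma_*=\min\{1,\alpha(1-1/q_*)\}$.
\end{itemize}
If $\V^*$ has cotype $q_*$, then for an arbitrary weight $h$, each of (i) and (ii) is equivalent to
\begin{equation}\label{eq:test}
\sum_{k\ge1}h(k)^{-1/\gamma_*}<\infty .
\end{equation}
\end{thm}

\begin{proof}
For any weight, (i) implies (ii), because $\mu$ is homogeneous and nonzero. Theorem~\ref{thm:ex}(a), with $R$ Pareto, shows that (ii) implies~\eqref{eq:test}. For $h(u)=(1+u)^\delta$, condition~\eqref{eq:test} is the same as (iii).

Suppose that (iii) holds. Since $\gamma(q)$ is continuous in $q$, there is $q\in[2,\infty]$ such that $\V^*$ has cotype $q$ and $\gamma(q)<\delta$. Then $\sum_kh(k)^{-1/\gamma(q)}<\infty$. Proposition~\ref{prop:env} gives $\E\xi_A^\alpha<\infty$, and Theorem~\ref{thm:pos}(a) gives (i). If $\V^*$ has cotype $q_*$, the same argument with $q=q_*$ shows that~\eqref{eq:test} implies (i) for every weight.
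\end{proof}

\begin{thebibliography}{99}

\bibitem{Bre} L.~Breiman, On some limit theorems similar to the arc-sin law, \emph{Theory Probab. Appl.} 10 (1965), 323--331.

\bibitem{DD} E.~Damek and P.~Dyszewski, Iterated random functions and regularly varying tails, \emph{J. Difference Equ. Appl.} 24 (2018), 1503--1520.

\bibitem{DK} E.~Damek and B.~Ko{\l}odziejek, Stochastic recursions: between Kesten's and Grincevi\v{c}ius--Grey's assumptions, \emph{Stochastic Process. Appl.} 130 (2020), 1792--1819.

\bibitem{DZ} D.~Denisov and B.~Zwart, On a theorem of Breiman and a class of random difference equations, \emph{J. Appl. Probab.} 44 (2007), 1031--1046.

\bibitem{DJT} J.~Diestel, H.~Jarchow and A.~Tonge, \emph{Absolutely Summing Operators}, Cambridge University Press, 1995.

\bibitem{DM} P.~Dyszewski and T.~Mika, Markov chains, AR models, and regular variation, arXiv:2510.19312.

\bibitem{DMk} P.~Dyszewski and T.~Mikosch, Homogeneous mappings of regularly varying vectors, \emph{Ann. Appl. Probab.} 30 (2020), 2999--3026.

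\bibitem{Grey} D.~R.~Grey, Regular variation in the tail behaviour of solutions of random difference equations, \emph{Ann. Appl. Probab.} 4 (1994), 169--183.

\bibitem{Gri} A.~K.~Grincevi\v{c}ius, One limit distribution for a random walk on the line, \emph{Lithuanian Math. J.} 15 (1975), 580--589.

\bibitem{HL} H.~Hult and F.~Lindskog, Regular variation for measures on metric spaces, \emph{Publ. Inst. Math.} 80(94) (2006), 121--140.

\bibitem{HS} H.~Hult and G.~Samorodnitsky, Tail probabilities for infinite series of regularly varying random vectors, \emph{Bernoulli} 14 (2008), 838--864.

\bibitem{Mau} B.~Maurey, \emph{Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$}, Ast\'erisque 11, 1974.

\bibitem{MP} B.~Maurey and G.~Pisier, S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach, \emph{Studia Math.} 58 (1976), 45--90.

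\bibitem{MS} T.~Meinguet and J.~Segers, Regularly varying time series in Banach spaces, arXiv:1001.3262.

\bibitem{Nik} E.~M.~Nikishin, Resonance theorems and superlinear operators, \emph{Russian Math. Surveys} 25(6) (1970), 125--187.

\bibitem{Pis} G.~Pisier, Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations, \emph{Math. Ann.} 276 (1986), 105--136.

\bibitem{RW} S.~I.~Resnick and E.~Willekens, Moving averages with random coefficients and random coefficient autoregressive models, \emph{Stochastic Models} 7 (1991), 511--525.

\bibitem{RT} A.~Rosalsky and L.~V.~Th\`anh, A note on the stochastic domination condition and uniform integrability with applications to the strong law of large numbers, \emph{Statist. Probab. Lett.} 178 (2021), 109181.

\end{thebibliography}

\end{document}
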